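# Factorial Sines and Cosines: Exact Minimax Rates for Non-smooth Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

After $n$ stochastic subgradient queries, the minimax error of non-smooth strongly convex optimization is of order $G^2/(\mu n)$. The standard bounds place the leading constant between $1/2$ and $2$. We show that it equals $\pi^2/8$. For Lipschitz losses with $\ell_2$ regularization we determine the dimension-free minimax error exactly, for every $n$ and over all randomized algorithms. Our tool is the pair of sequences obtained by substituting factorial powers for the simple powers in the sine and cosine series. They give an optimal method, a matching hard function, and an averaging rule under which ordinary SGD attains the constant $\pi^2/8$ without knowing the horizon.

## 1 Introduction

We study the problem
$$x_*=\arg\min_{x\in X}F(x),$$
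where $X\subseteq\mathbb R^d$ is closed and convex, and $F$ is $\mu$-strongly convex and possibly non-smooth. The main example in machine learning is a regularized risk $F(x)=h(x)+\frac\mu2\|x\|^2$ with a Lipschitz loss $h$, as in the support vector machine. An algorithm receives $n$ stochastic subgradients $g_0,\dots,g_{n-1}$ with second moment at most $G^2$, and then returns a point. The usual choice is projected stochastic gradient descent (SGD),
$$x_{k+1}=\Pi_X(x_k-\eta_kg_k).\tag{1}$$

The optimal order of the error is $G^2/(\mu n)$ (Nemirovski and Yudin, 1983; Rakhlin et al., 2012; Hazan and Kale, 2014). The best guarantee we know of is $2G^2/(\mu(n+1))$, obtained with averaging by Lacoste-Julien et al. (2012) and with momentum by Defazio and Gower (2021). The classical hard function $G\max_ix_i+\frac\mu2\|x\|^2$ gives a lower bound four times smaller. Without strong convexity, the minimax error is known exactly (Drori and Teboulle, 2016). With strong convexity, to our knowledge, even its leading constant has remained open, including for exact subgradients.

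We close this gap using sequences related to those of Defazio and Gower (2021). They tighten convergence proofs by replacing simple powers with factorial powers, whose sums and differences obey exact identities. Their results are upper bounds for particular methods. Our sequences can be written as power series with the same replacement in every term, and give an upper bound with no slack at all.

**Contributions**

1. We find the exact minimax error for regularized Lipschitz losses at every horizon (rows 1 and 2 of Table 1).
2. We prove that the leading constant is $\pi^2/8\approx1.2337$, both for these losses and under the usual bounded-gradient assumption (rows 3 and 4).
3. We show that SGD with the horizon-free step size $1/(\mu(k+1))$ attains this constant when suitably averaged (row 5).

| Result | Class | New bound | Earlier bound | Reference for earlier bound |
|---|---|---|---|---|
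| Last iterate, Thm. 3 | Regularized | $\le V_n$ | $O(1/n)$ | Hazan and Kale (2014) |
| All algorithms, Thm. 6 | Regularized | $\ge V_n$ | $\ge\frac1{2(n+1)}$ | Nemirovski and Yudin (1983) |
| Last iterate, Thm. 4 | Bounded gradient | $\le\frac{\pi^2}{8(n+2)}$ | $O(1/n)$ | Jain et al. (2019) |
| All algorithms, Cor. 7 | Bounded gradient | $\ge\frac{\pi^2-o(1)}{8n}$ | $\ge\frac{1-o(1)}{2n}$ | Nemirovski and Yudin (1983) |
| Any-time, Thm. 8 | Bounded gradient | $\le\frac{\pi^2+o(1)}{8n}$ | $\le\frac2{n+1}$ | Lacoste-Julien et al. (2012) |

*Table 1: Errors in units of $G^2/\mu$. The number $V_n$ is defined in (10). The earlier lower bounds are those given by the classical hard function.*

## 2 Factorial Sines and Cosines

The rising and falling factorial powers are $m^{\overline r}=m(m+1)\cdots(m+r-1)$ and $m^{\underline r}=m(m-1)\cdots(m-r+1)$. For a frequency $\tau>0$ and an integer $m\ge0$, define
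$$\boxed{\;C_m=\sum_{j\ge0}(-1)^j\frac{\tau^{2j}\,m^{\underline{2j}}}{(2j)!},\qquad S_m=\sum_{j\ge0}(-1)^j\frac{\tau^{2j+1}\,m^{\underline{2j+1}}}{(2j+1)!}\;}\tag{2}$$
and let $R_m=(1+\tau^2)^m$. With simple powers, these series would be $\cos\tau m$ and $\sin\tau m$. With factorial powers they are finite sums, and the binomial theorem gives $C_m+iS_m=(1+i\tau)^m$.

These sequences are classical in the calculus of finite differences (see Bohner and Peterson, 2001). What is new here is their role in optimization.

### 2.1 Notation and Assumptions

Norms are Euclidean, and $F_*=F(x_*)$. A *$G$-oracle* for a convex function $\phi$ on $X$ answers a query $x_k\in X$ with a random vector $g_k$. Conditionally on the past, the mean of $g_k$ is a subgradient of $\phi$ on $X$ at $x_k$, and its second moment is at most $G^2$. We consider two classes of problems.

**Regularized losses.** Here $0\in X$ and $F=h+\frac\mu2\|\cdot\|^2$, where $h$ is convex and is accessed through a $G$-oracle.

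**Bounded gradients.** Here $F$ is $\mu$-strongly convex and is itself accessed through a $G$-oracle.

An algorithm knows $X$, $G$, $\mu$ and $n$. It makes $n$ adaptive, possibly randomized queries, and outputs $\hat x\in X$. The minimax error of a class is
$$\mathcal E_n=\sup_{d,\,X}\ \inf_{\text{algorithms}}\ \sup_{F,\ \text{oracle}}\ \mathbb E[F(\hat x)-F_*].$$
We write $\mathcal E_n^{\rm reg}$ and $\mathcal E_n^{\rm bg}$ for the two classes.

Replacing $F(x)$ by $\frac{\mu}{G^2}F(Gx/\mu)$ reduces both classes to $G=\mu=1$, which we assume in all proofs. Some proofs use an extra oracle answer $g_n$ at $x_n$, which the algorithms never need. The longer proofs are in the appendix.

## 3 Properties of Factorial Sines and Cosines

The sequences (2) inherit the closure of factorial powers under differences and sums. Appendix A proves the following rules, in which $\delta=\arctan\tau$.

*Differences*
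$$S_{m+1}-S_m=\tau C_m,\qquad C_{m+1}-C_m=-\tau S_m.\tag{3}$$

*Summation*
$$\tau\sum_{j<m}C_j=S_m,\qquad\tau\sum_{j<m}S_j=1-C_m.\tag{4}$$

*Double summation*
$$\tau^2\sum_{j=0}^mjC_{m-j}=1-C_{m+1},\qquad\tau^2\sum_{j=0}^mjS_{m-j}=\tau(m+1)-S_{m+1}.\tag{5}$$

*Modulus*
$$C_m^2+S_m^2=R_m,\qquad\tau^2\sum_{j<m}R_j=R_m-1.\tag{6}$$

*Inversion*
$$(1+\tau^2)C_{m-1}=C_m+\tau S_m\qquad(m\ge1).\tag{7}$$

*Subtraction*
$$S_mC_j-C_mS_j=R_jS_{m-j}\qquad(j\le m).\tag{8}$$

*Polar form*
$$C_m=\frac{\cos m\delta}{\cos^m\delta},\qquad S_m=\frac{\sin m\delta}{\cos^m\delta}.\tag{9}$$

### 3.1 Two Quarter-Periods

The ordinary sine reaches $1$ exactly when the cosine reaches $0$. For the factorial versions these two events occur at different frequencies, and we need both.

By (9), $S_{n+1}$ increases strictly from $0$ to a limit greater than $1$ as $\delta$ ranges over $(0,\frac{\pi}{2n+2})$. Let $\tau_n$ be the unique frequency in this range with $S_{n+1}=1$. At this frequency $C_0,\dots,C_{n+1}$ are positive. Define
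$$\boxed{\;V_n=\tfrac12\left[(1+\tau_n^2)^{n+1}-1\right]\;}\tag{10}$$

For $n=0,1,2$, the equation $S_{n+1}=1$ reads $\tau=1$, $2\tau=1$ and $3\tau-\tau^3=1$. Hence $V_0=1/2$, $V_1=9/32$ and $V_2\approx0.2036$.

For $n\ge1$, the second frequency is $\bar\tau_n=\tan\frac{\pi}{2n+2}$, at which $C_{n+1}=0$. Let $\bar V_n$ be (10) with $\bar\tau_n$ in place of $\tau_n$.

**Proposition 1.** *As $n\to\infty$,*
$$V_n=\frac{\pi^2\,(1+O(1/n))}{8\,(\sqrt{n+1}+1)^2},\qquad\bar V_n=\frac{\pi^2\,(1+O(1/n))}{8\,(n+1)}.$$

## 4 From Factorial Powers to Step Sizes

We compare the iterates with a point that travels from $x_*$ to $x_n$. This device is due to Zamani and Glineur (2023), who used it for convex functions and built on an argument of Shamir and Zhang (2013).

Given iterates $x_0,\dots,x_n\in X$ and numbers $1=b_0>b_1>\dots>b_{n+1}=0$, set
$$v_0=x_*,\qquad u_k=\frac{x_k-v_k}{b_k},\qquad v_{k+1}=v_k+(b_k-b_{k+1})u_k=x_k-b_{k+1}u_k.\tag{11}$$
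The point $v_{k+1}$ is a convex combination of $v_k$ and $x_k$, so it lies in $X$. Also $v_{n+1}=x_n$. Both $u_k$ and $v_{k+1}$ are determined before $g_k$ is drawn.

**Lemma 2.** *Let $\phi$ be $\nu$-strongly convex on $X$ with $\nu\ge0$, and let $g$ be a subgradient of $\phi$ at $x_k$. Then*
$$\phi(v_{k+1})\le\phi(v_k)+(b_k-b_{k+1})\langle g,u_k\rangle-\tfrac\nu2(b_k^2-b_{k+1}^2)\|u_k\|^2.$$

*Proof.* Let $\alpha=1-b_{k+1}/b_k$, so that $v_{k+1}=(1-\alpha)v_k+\alpha x_k$. Using strong convexity twice,
$$\begin{aligned}\phi(v_{k+1})-\phi(v_k)&\le\alpha[\phi(x_k)-\phi(v_k)]-\tfrac\nu2\alpha(1-\alpha)\|x_k-v_k\|^2\\&\le\alpha\langle g,x_k-v_k\rangle-\tfrac\nu2\alpha(2-\alpha)\|x_k-v_k\|^2.\end{aligned}$$
Now substitute $x_k-v_k=b_ku_k$. ∎

Taking $b_k$ to be the factorial sine $S_{n+1-k}$ leads to the following method.

**Theorem 3.** *For a regularized loss, let $\tau=\tau_n$ and $x_0=0$. For $k=0,\dots,n-1$, let $m=n-k$, let $g_k$ be the oracle's answer for $h$ at $x_k$, and set*
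$$x_{k+1}=\Pi_X\left(\frac{C_m\,x_k-\tau S_mR_m\,g_k/\mu}{C_m+\tau S_m}\right).\tag{12}$$
*Then*
$$\mathbb E[F(x_n)-F_*]\le V_n\,\frac{G^2}{\mu}.$$

The method (12) is projected SGD with a scheduled step size and a scheduled weight decay. It stores one vector and does not use $G$.

### 4.1 Bounded Gradients

When the oracle bound applies to $F$ itself, the plain update (1) suffices.

**Theorem 4.** *For the bounded-gradient class, run (1) from any $x_0\in X$ with*
$$\eta_k=\frac1\mu\left(1-\frac{\sin((k+1)\varphi)}{\sin((k+2)\varphi)}\right),\qquad\varphi=\frac{\pi}{2n+3}.$$
*Then*
$$\mathbb E[F(x_n)-F_*]\le\frac{\pi^2G^2}{8\mu(n+2)}.$$

This schedule begins like $1/(\mu(k+2))$ and ends with an almost linear decay to zero. The Lyapunov weight in its proof is proportional to $\sin(k\varphi)\sin((k+1)\varphi)$, a trigonometric analogue of the weight $k^{\overline2}$ used by Defazio and Gower (2021).

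The bound improves on $2G^2/(\mu(n+1))$ for every $n$. Jain et al. (2019) gave the first schedule whose last iterate has the optimal order. For smooth convex objectives, Grimmer and Shen (2026) and Condat and Richtárik (2026) recently found schedules that are optimal within families of SGD schedules. In the next section we compare our methods with all algorithms.

## 5 From Step Sizes to Lower Bounds

The classical hard function is a maximum of linear functions with orthogonal slopes. Suitably correlated slopes make the problem harder. We choose them from the same sequences as the method, in the spirit of the exact lower bounds for smooth problems of Drori (2017) and Drori and Taylor (2022).

Let $\tau=\tau_n$ and let $e_0,\dots,e_n$ be orthonormal. With $m=n-k$ and $\kappa=C_{n+1}R_n/C_n$, define
$$\gamma_k=\sqrt{\frac{\kappa\,C_m}{C_{m+1}R_m}},\qquad q_k=\gamma_k\frac{\tau S_m}{C_m},\qquad a_k=\gamma_ke_k+\sum_{j<k}q_je_j,\qquad p=\sum_{k=0}^n\tau C_{n-k}\,a_k.$$

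**Lemma 5.** *We have $1=\gamma_0\ge\dots\ge\gamma_n>0$. Each $a_k$ is a unit vector with $\langle a_k,p\rangle=\|p\|^2=\tau R_n/C_n$. Moreover*
$$\tfrac12\|p\|^2-\tfrac12(1-\gamma_n^2)=V_n.$$

Consider the function $\max_k\langle a_k,x\rangle+\frac12\|x\|^2$. Its value at $-p$ is $-\frac12\|p\|^2$. At any point orthogonal to $e_n$, its value is at least $-\frac12(1-\gamma_n^2)$. An algorithm that has not found $e_n$ therefore has error at least $V_n$.

A random rotation limits every algorithm to one new direction per query. That step is standard (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016), and Appendix C gives the details.

**Theorem 6.** *Fix $n\ge0$ and $\epsilon>0$, and let $d$ be sufficiently large. Suppose $X\subseteq\mathbb R^d$ contains the ball of radius $\|p\|G/\mu$ around the origin. For every randomized algorithm making $n$ queries, there is a convex $G$-Lipschitz function $h$ on $\mathbb R^d$ and an oracle returning its exact values and subgradients, such that $F=h+\frac\mu2\|\cdot\|^2$ satisfies*
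$$\mathbb E[F(\hat x)-F_*]\ge(V_n-\epsilon)\,\frac{G^2}\mu.$$

Combining the upper and lower bounds gives our main result.

**Corollary 7.** *For every $n\ge0$,*
$$\boxed{\;\mathcal E_n^{\rm reg}=V_n\,\frac{G^2}{\mu}\;}$$
*For bounded gradients,*
$$\left(1-O(n^{-1/4})\right)\frac{\pi^2G^2}{8\mu n}\le\mathcal E_n^{\rm bg}\le\frac{\pi^2G^2}{8\mu(n+2)}.$$

The upper bounds allow noise, while the lower bounds use an exact oracle. In high dimension, therefore, exact subgradients, function values and unlimited memory do not improve the worst-case guarantee of (12).

## 6 Any-time Convergence with Averaging

The step sizes above depend on $n$. For the last iterate of SGD this is unavoidable, since predetermined horizon-free step sizes lose a logarithmic factor (arXiv:2612.41420). With averaging, not even the leading constant is lost.

**Theorem 8.** *For the bounded-gradient class, run (1) from any $x_0\in X$ with $\eta_k=\frac1{\mu(k+1)}$. For any $n\ge1$, let $\tau=\bar\tau_n$ and*
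$$\bar x_n=\sum_{k=0}^nw_kx_k,\qquad w_k=\tau^2\,k\,C_{n-k}.\tag{13}$$
*The weights are non-negative and sum to one, and*
$$\mathbb E[F(\bar x_n)-F_*]\le\bar V_n\frac{G^2}\mu=\left(1+O(1/n)\right)\frac{\pi^2G^2}{8\mu(n+1)}.$$

A single run serves every $n$, because the horizon enters only when the average is formed. The weights are roughly proportional to $k\sin\frac{\pi k}{2n}$. The usual analysis compares each iterate with $x_*$ alone. Ours also compares it with every earlier iterate, and keeps the strong convexity term in Jensen's inequality.

## 7 Further Applications

### 7.1 Regularized Losses without a Horizon

For a regularized loss, the iteration of Theorem 8 is the Pegasos update (Shalev-Shwartz et al., 2007). It adds $\mu x_k$ to the oracle's answer for $h$. Bounding this sum by the triangle inequality would cost a factor of four in the error. That loss can be avoided.

**Corollary 9.** *For a regularized loss, Pegasos started at $x_0=0$ and averaged by (13) satisfies*
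$$\mathbb E[F(\bar x_n)-F_*]\le\left(1+O\left(\tfrac{\log n}{n}\right)\right)\frac{\pi^2G^2}{8\mu n}.$$

### 7.2 Moving Averages

Evaluating (13) at an unknown horizon requires the past iterates. Truncating the sine series removes this requirement. For $J\ge1$, let $\bar x_n^{J}$ be the average of $x_0,\dots,x_n$ with weights proportional to
$$\sum_{j=1}^J(-1)^{j-1}\frac{\bar\tau_n^{\,2j-1}}{(2j-1)!}\,k^{\overline{2j}}.\tag{14}$$
This needs only the $J$ running sums $\sum_kk^{\overline{2j}}x_k$. Up to normalization, they are the moving averages of orders $2,4,\dots,2J$ studied by Shamir and Zhang (2013) and Defazio and Gower (2021).

**Corollary 10.** *In the setting of Theorem 8, let $\epsilon_J=(\pi/2)^{2J+1}/(2J+1)!$. Then*
$$\limsup_{n\to\infty}\ n\,\mathbb E[F(\bar x_n^J)-F_*]\le\left(\frac{\pi^2}8+\frac{\pi^2\epsilon_J}{1-\epsilon_J^2}\right)\frac{G^2}\mu.$$

Four moving averages already give a constant below $1.236$.

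## 8 Conclusion

Factorial sines and cosines determine the minimax error for regularized Lipschitz losses at every horizon. They also identify $\pi^2/8$ as the optimal constant in non-smooth strongly convex optimization, whether or not the horizon is known. Our lower bounds need high dimension, and for bounded gradients we determine only the leading term. The exact values in fixed dimension, and at finite $n$ for bounded gradients, remain open.

## Appendix A: Proof of the Properties

Applying $(m+1)^{\underline r}-m^{\underline r}=r\,m^{\underline{r-1}}$ to each term of (2) gives (3). Telescoping (3) gives (4).

For any sequence $y$ we have $\sum_{j=0}^mjy_{m-j}=\sum_{l=0}^m\sum_{j<l}y_j$. So (5) follows by using (4) twice.

Now write $z=1+i\tau$, so that $C_m+iS_m=z^m$. Then (6) is the identity $|z^m|^2=R_m$ together with a geometric sum. Property (7) is the real part of $|z|^2z^{m-1}=\bar zz^m$. Property (8) is the imaginary part of $z^m\bar z^j=R_jz^{m-j}$. Finally, $z=e^{i\delta}/\cos\delta$ gives (9). ∎

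### A.1 Proof of Proposition 1

Let $N=n+1\ge2$. Uniformly for $0<\delta\le\frac\pi{2N}$,
$$R_N-1=\cos^{-2N}\delta-1=N\delta^2\,(1+O(1/N)).\tag{15}$$
Taking $\delta=\frac\pi{2N}$ gives the formula for $\bar V_n$.

At $\tau=\tau_n$ we have $S_N=1$, so $\cot N\delta=C_N=\sqrt{R_N-1}$ by (6) and (9). Therefore
$$\tfrac\pi2-N\delta=\arctan\sqrt{R_N-1}=\sqrt N\,\delta\,(1+O(1/N)).$$
It follows that $\delta=\frac{\pi}{2(N+\sqrt N)}(1+O(1/N))$. Substituting into (15) gives the formula for $V_n$. ∎

## Appendix B: Convergence of the Last Iterate

### B.1 Proof of Theorem 3

Use (11) with $b_k=S_{n+1-k}$. Then $b_0=1$ and $b_{n+1}=0$. With $m=n-k$, we have $b_{k+1}=S_m$ and $b_k-b_{k+1}=\tau C_m>0$.

Define the Lyapunov function
$$A_k=h(v_k)+\frac{C_m^2\|u_k\|^2+\|v_{k+1}\|^2}{2R_m}\quad(0\le k\le n),\qquad A_{n+1}=F(x_n).$$
Since $x_0=0$, we have $u_0=-x_*$ and $v_1=S_nx_*$. Hence $A_0=F_*$ by (6).

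Fix $k$ and write $v=v_{k+1}$. We claim that
$$A_{k+1}\le h(v)+\frac{\|C_mu_k-\tau R_mg_k\|^2+\|v\|^2}{2R_m}.\tag{16}$$
For $k=n$ this holds because $v=x_n$ and $R_0=1$.

For $k<n$, let $D=(1+\tau^2)C_{m-1}$, which equals $C_m+\tau S_m$ by (7). Since $v_{k+2}=v+\tau C_{m-1}u_{k+1}$, expanding the squares gives
$$(1+\tau^2)\left(C_{m-1}^2\|u_{k+1}\|^2+\|v_{k+2}\|^2\right)=\|Du_{k+1}+\tau v\|^2+\|v\|^2.$$
The point $(C_m/D)v$ lies in $X$, because $0,v\in X$ and $0<C_m\le D$. Using $u_{k+1}=(x_{k+1}-v)/S_m$, the update (12) and non-expansiveness of the projection,
$$\|Du_{k+1}+\tau v\|=\frac D{S_m}\left\|x_{k+1}-\frac{C_m}Dv\right\|\le\frac1{S_m}\left\|C_m(x_k-v)-\tau S_mR_mg_k\right\|.$$
Since $x_k-v=S_mu_k$, this proves (16).

Lemma 2 with $\phi=h$ and $\nu=0$ gives
$$\mathbb E\,h(v)\le\mathbb E\,h(v_k)+\tau C_m\,\mathbb E\langle g_k,u_k\rangle.$$
The inner product cancels the cross term in (16), leaving
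$$\mathbb EA_{k+1}\le\mathbb EA_k+\tfrac12\tau^2R_m.$$
Summing over $k=0,\dots,n$ and using (6) gives $\mathbb EF(x_n)-F_*\le\frac12(R_{n+1}-1)=V_n$. ∎

### B.2 Proof of Theorem 4

Use (11) with $b_k=\cos((k+\frac12)\varphi)/\cos\frac\varphi2$, which decreases from $b_0=1$ to $b_{n+1}=0$. Write $s_k=\sin k\varphi$. The product formulas for sine and cosine give
$$b_k-b_{k+1}=2s_{k+1}\tan\tfrac\varphi2,\qquad1-b_{k+1}^2=\frac{s_{k+1}s_{k+2}}{\cos^2\frac\varphi2}.$$
Let $\beta_k=(b_k-b_{k+1})/(1-b_{k+1}^2)$. Then
$$b_{k+1}\beta_k=\frac{2\sin\frac\varphi2\,\cos((k+\frac32)\varphi)}{s_{k+2}}=\frac{s_{k+2}-s_{k+1}}{s_{k+2}}=\eta_k.$$

For $k<n$, non-expansiveness of the projection gives
$$\|u_{k+1}\|=\frac{\|x_{k+1}-v_{k+1}\|}{b_{k+1}}\le\|u_k-\beta_kg_k\|.$$
Set $u_{n+1}=0$, so that $\|u_{k+1}\|\le\|u_k-\beta_kg_k\|$ also holds for $k=n$.

Let $B_k=F(v_k)+\frac12(1-b_k^2)\|u_k\|^2$. Then $B_0=F_*$ and $B_{n+1}=F(x_n)$. Apply Lemma 2 with $\phi=F$ and $\nu=1$. The inner products cancel by the choice of $\beta_k$, and we obtain
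$$\mathbb EB_{k+1}-\mathbb EB_k\le\frac{(b_k-b_{k+1})^2}{2(1-b_{k+1}^2)}=2\sin^2\tfrac\varphi2\cdot\frac{s_{k+1}}{s_{k+2}}\le\frac{\varphi^2}2.$$
The last step uses $s_{k+1}\le s_{k+2}$ for $k\le n$. Summing over $k=0,\dots,n$ and using $(2n+3)^2\ge4(n+1)(n+2)$ completes the proof. ∎

## Appendix C: Lower Bounds

### C.1 Proof of Lemma 5

The choice of $\kappa$ gives $\gamma_0=1$. For $k<n$, properties (3) and (7) give
$$\gamma_k^2-q_k^2=\gamma_k^2\,\frac{(C_m-\tau S_m)(C_m+\tau S_m)}{C_m^2}=\gamma_k^2\,\frac{(1+\tau^2)\,C_{m+1}C_{m-1}}{C_m^2}=\gamma_{k+1}^2.$$
So $\gamma_k$ is non-increasing, and $\|a_k\|^2=\gamma_k^2+\sum_{j<k}q_j^2=1$.

By (4) and (6), the coordinate of $p$ along $e_k$ is
$$p_k=\tau C_m\gamma_k+S_mq_k=\gamma_k\frac{\tau R_m}{C_m}.$$
Hence $\gamma_kp_k=\kappa\tau/C_{m+1}$. For $k<n$, property (3) gives
$$q_kp_k=\frac{\kappa\tau^2S_m}{C_mC_{m+1}}=\gamma_kp_k-\gamma_{k+1}p_{k+1}.$$
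Telescoping shows that, for every $k$,
$$\langle a_k,p\rangle=\gamma_kp_k+\sum_{j<k}q_jp_j=\gamma_0p_0=\frac{\tau R_n}{C_n}.$$
The coefficients $\tau C_{n-k}$ defining $p$ sum to $S_{n+1}=1$, so this common value equals $\|p\|^2$.

Finally, $\gamma_n^2=\kappa$ because $C_0=C_1=1$. Using (7) and $S_{n+1}=1$,
$$\|p\|^2+\gamma_n^2=\frac{(\tau+C_{n+1})R_n}{C_n}=R_{n+1}=1+2V_n.\qquad∎$$

### C.2 Proof of Theorem 6

**The function.** Draw $(e_0,\dots,e_n)$ uniformly among orthonormal frames of $\mathbb R^d$. Fix $\xi>0$, let $K=\|p\|+\|p\|^2$, and define
$$h(x)=\max\Big\{\langle a_0,x\rangle,\ \langle a_1,x\rangle-\xi,\ \dots,\ \langle a_n,x\rangle-n\xi,\ \|x\|-K\Big\}.$$
This function is convex and $1$-Lipschitz. The oracle returns $h(x)$ and the gradient of the first term attaining the maximum. The last term is inactive at $0$, so this gradient exists. By Lemma 5, $h(-p)=-\|p\|^2$, and therefore
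$$F_*\le-\tfrac12\|p\|^2.\tag{17}$$

**Blind points.** Let $K'=4K/\gamma_n^2$. Choose $\zeta>0$ with
$$\zeta\le\min\{\gamma_n^2/4,\ \xi/2\},\qquad2\sqrt{n+1}\,K'\zeta<\xi.$$
None of these numbers depends on $d$ or on the frame.

Call $x$ *$k$-blind* if $|\langle e_j,x\rangle|\le\zeta\|x\|$ for all $j\ge k$. For such $x$ and any $j\ge k$,
$$|\langle a_j,x\rangle|\le\left(\sqrt{1-\gamma_n^2}+\zeta\right)\|x\|\le(1-\gamma_n^2/4)\|x\|.\tag{18}$$

At a $k$-blind point, no affine term with index $j>k$ attains the maximum. There are two cases.

- If $\|x\|>K'$, the last term is strictly larger by (18).
- If $\|x\|\le K'$, note that $a_j-a_k$ lies in the span of $e_k,\dots,e_n$ and has norm at most $2$. Then $\langle a_j-a_k,x\rangle\le2\sqrt{n+1}\,\zeta K'<\xi$, so term $k$ is strictly larger.

At an $n$-blind point, the first inequality in (18) gives
$$F(x)\ge\langle a_n,x\rangle-n\xi+\tfrac12\|x\|^2\ge-\tfrac12\left(\sqrt{1-\gamma_n^2}+\zeta\right)^2-n\xi\ge-\tfrac12(1-\gamma_n^2)-(n+1)\xi.$$
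Together with (17) and Lemma 5, this shows that every $n$-blind point satisfies
$$F(x)-F_*\ge V_n-(n+1)\xi.\tag{19}$$

**The iterates are blind.** Condition on the algorithm's internal randomness. Consider a modified run in which query $k$ is answered after deleting from $h$ all affine terms with index greater than $k$. Let $x_0',\dots,x_{n-1}'$ be its queries and $x_n'$ its output.

The point $x_k'$ is a function of $e_0,\dots,e_{k-1}$. Given these vectors, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension $d-k$. So the conditional expectation of $\langle e_j,x_k'\rangle^2$ is at most $\|x_k'\|^2/(d-n)$.

By Markov's inequality and a union bound, every $x_k'$ is $k$-blind except with probability at most
$$\pi_d=\frac{(n+1)^2}{\zeta^2(d-n)}.$$
When they are all blind, the deleted terms never affect an answer. By induction on $k$, the true run then coincides with the modified run, and (19) applies to its output.

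The error is always non-negative. For $\xi<V_n/(n+1)$, its expectation over the frame and the internal randomness is therefore at least $(1-\pi_d)(V_n-(n+1)\xi)$. Some fixed frame attains at least this value. Taking $\xi$ small and then $d$ large proves the theorem. ∎

### C.3 Proof of Corollary 7

Theorems 3 and 6 give the equality for regularized losses. Theorem 4 gives the upper bound for bounded gradients.

For the remaining bound, let $X$ be the ball of radius $\|p\|$ in Theorem 6. Adding the query point to each returned subgradient gives a $(1+\|p\|)$-oracle for $F$ that carries the same information. After rescaling,
$$\mathcal E_n^{\rm bg}\ge\frac{V_n}{(1+\|p\|)^2}\cdot\frac{G^2}\mu.$$
By (3) and (6), $C_n\ge C_{n+1}=\sqrt{R_{n+1}-1}\ge\tau\sqrt{n+1}$. Hence
$$\|p\|^2=\frac{\tau R_n}{C_n}\le\frac{1+2V_n}{\sqrt{n+1}}.$$
Proposition 1 completes the proof. ∎

## Appendix D: Any-time Convergence

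### D.1 Proof of Theorem 8

Here $C_{n+1}=0$, and $C_m,S_m\ge0$ for $m\le n+1$ by (9). So $w_k\ge0$, and $\sum_kw_k=1$ by (5).

Let $x_{n+1}$ be one further SGD iterate. For $y\in\{x_*,x_0,\dots,x_k\}$, non-expansiveness of the projection and strong convexity give the standard inequality
$$2\,\mathbb E[F(x_k)-F(y)]\le\mathbb E\left[k\|x_k-y\|^2-(k+1)\|x_{k+1}-y\|^2+\frac{\|g_k\|^2}{k+1}\right].\tag{20}$$
For $0\le k\le n$, we add (20) with weight $\lambda_k$ for $y=x_*$, and with weight $\theta_{jk}$ for $y=x_j$, $j\le k$, where
$$\begin{aligned}\lambda_k&=\tau S_{n+1}C_{n-k}=\tau R_{n-k}S_{k+1},\\\theta_{jk}&=\tau^3j\,(S_{n-j}C_{n-k}-C_{n-j}S_{n-k})=\tau^3j\,R_{n-k}S_{k-j}.\end{aligned}$$
The two forms of each weight agree by (8). All weights are non-negative, and $\theta_{kk}=0$.

**Function values and gradients.** By (5), the total weight placed on step $k$ is
$$\lambda_k+\sum_{j\le k}\theta_{jk}=\tau^2(k+1)R_{n-k}.$$
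The gradient terms therefore add up to $\tau^2\sum_kR_{n-k}\,\mathbb E\|g_k\|^2$.

By (4) and (6), the total weight of $x_j$ as a comparator is
$$\sum_{k>j}\theta_{jk}=\tau^2j\left[S_{n-j}^2-C_{n-j}(1-C_{n-j})\right]=\tau^2jR_{n-j}-w_j.$$
Writing $\Delta_k=\mathbb E[F(x_k)-F_*]\ge0$, the left sides add up to
$$2\sum_{k=0}^n(w_k+\tau^2R_{n-k})\Delta_k\ \ge\ 2\sum_{k=0}^nw_k\Delta_k.$$

**Distances.** For any weights $c_0,\dots,c_n$, with $c_{n+1}=0$, summation by parts gives
$$\sum_{k=0}^nc_k\left[k\|x_k-y\|^2-(k+1)\|x_{k+1}-y\|^2\right]=\sum_{k=1}^{n+1}k(c_k-c_{k-1})\|x_k-y\|^2.$$
Define
$$\alpha_*=S_{n+1},\qquad\alpha_k=\tau^2kS_{n-k}\ \ (0\le k\le n),\qquad\alpha_{n+1}=-\tau(n+1).$$
These numbers sum to zero by (5). Set $\lambda_{n+1}=\theta_{j,n+1}=w_{n+1}=0$. For $0\le j<k\le n+1$ we have
$$k(\lambda_k-\lambda_{k-1})=\alpha_*\alpha_k,\qquad k(\theta_{jk}-\theta_{j,k-1})=\alpha_j\alpha_k+w_jw_k.$$
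For $k\le n$ these identities follow from (3), and for $k=n+1$ they follow from $C_0=1$ and $S_0=0$.

The distance terms therefore add up to
$$\sum_{\{j,k\}}\alpha_j\alpha_k\|x_j-x_k\|^2+\sum_{0\le j<k\le n}w_jw_k\|x_j-x_k\|^2,$$
where the first sum runs over unordered pairs from $\{*,0,\dots,n+1\}$. For any real coefficients $c_k$,
$$\sum_{\{j,k\}}c_jc_k\|x_j-x_k\|^2=\Big(\sum_kc_k\Big)\sum_kc_k\|x_k\|^2-\Big\|\sum_kc_kx_k\Big\|^2.$$
So the first sum is non-positive, and the second equals $\sum_kw_k\|x_k-\bar x_n\|^2$.

**Combining the terms.** Strong convexity gives
$$2F(\bar x_n)\le2\sum_kw_kF(x_k)-\sum_kw_k\|x_k-\bar x_n\|^2.$$
The remaining distance terms cancel, and we conclude that
$$2\,\mathbb E[F(\bar x_n)-F_*]\le\tau^2\sum_{k=0}^nR_{n-k}\,\mathbb E\|g_k\|^2.\tag{21}$$
By (6), the right side is at most $R_{n+1}-1=2\bar V_n$. ∎

### D.2 Proof of Corollary 9

The proof of (21) did not use the value of the bound on $\mathbb E\|g_k\|^2$. Write $g_k=\tilde g_k+x_k$, where $\tilde g_k$ is the oracle's answer for $h$. Then $x_{k+1}$ is the projection of $(kx_k-\tilde g_k)/(k+1)$. Since $0\in X$,
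$$(k+1)\|x_{k+1}\|^2\le k\|x_k\|^2+\|\tilde g_k\|^2-\frac k{k+1}\|g_k\|^2.$$
Telescoping gives $\mathbb E\|x_k\|^2\le1$, and hence $\mathbb E\|g_k\|^2\le4$. It also gives $\sum_{k\le n}\frac k{k+1}\mathbb E\|g_k\|^2\le n+1$. Thus
$$\sum_{k=0}^n\mathbb E\|g_k\|^2\le n+1+4\sum_{k=0}^n\frac1{k+1}.$$
Substitute this into (21), using $R_{n-k}=1+O(1/n)$ and $\tau^2=\frac{\pi^2}{4n^2}(1+O(1/n))$. ∎

### D.3 Proof of Corollary 10

We first bound $\sum_kw_k\Delta_k$. Let $r_k=k\,\mathbb E\|x_k-x_*\|^2$. Strong convexity and (20) give
$$\frac{r_k}{k+1}\le2\Delta_k\le r_k-r_{k+1}+\frac1{k+1}.$$
Since $r_0=0$, induction gives $r_k\le1$. Multiplying the second inequality by $k$ and summing gives $\sum_{k\le n}k\Delta_k\le n$. Since $w_k\le\tau^2k\sqrt{R_n}$,
$$\sum_kw_k\Delta_k\le\frac{\pi^2+o(1)}{4n}.\tag{22}$$

Next we compare the two sets of weights. Let $y=\frac{\pi(k+1)}{2(n+1)}$. Uniformly in $1\le k\le n$, property (9) gives $C_{n-k}=(1+o(1))\sin y$. For fixed $J$, again uniformly in $k$, the expression (14) equals
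$$ky\left[\sum_{j=0}^{J-1}\frac{(-1)^jy^{2j}}{(2j+1)!}+o(1)\right].$$
The sum differs from $\frac{\sin y}y$ by at most $\frac2\pi\epsilon_J$, and $\frac{\sin y}y\ge\frac2\pi$.

Fix $\epsilon\in(\epsilon_J,1)$ and let $\rho=\frac{1-\epsilon}{1+\epsilon}$. For large $n$, the ratio of (14) to $kC_{n-k}$ lies in $[1-\epsilon,1+\epsilon]$. The normalized weights $w_k'$ therefore satisfy $\rho w_k\le w_k'\le w_k/\rho$.

It follows that $\bar x_n^J=\rho\,\bar x_n+\sum_k(w_k'-\rho w_k)x_k$ is a convex combination, and so
$$\mathbb E[F(\bar x_n^J)-F_*]\le\bar V_n+\left(\tfrac1\rho-\rho\right)\sum_kw_k\Delta_k.$$
Here $\frac1\rho-\rho=\frac{4\epsilon}{1-\epsilon^2}$. Apply (22) and Proposition 1, and let $\epsilon$ decrease to $\epsilon_J$. ∎
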